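\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\begin{frontmatter}

\title{Shuffled Linear Models and Extreme Learning Machines of the Same Size
Approximate Every Function Equally Well}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Shuffled Linear Model (SLM) on $\R^n$ multiplies $h$ Gaussians with random
centres and widths by trained affine functions. It has as many free parameters
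as an Extreme Learning Machine with $(n+1)h$ Gaussian nodes, and the two have been
claimed to approximate equally well. This paper proves the claim for all target
functions at once. Two independent networks are drawn from the same regular
distribution on a compact set, with local models of any two fixed degrees. If the
second has a fraction $\rho^{-c}$ more free parameters, then with probability at
least $1-\exp(-\rho^c)$ it reproduces every function of the first with relative
$L^2$ error at most $\exp(-\rho^c)$. Here $\rho$ measures how many Gaussians
overlap at a point, and it only has to exceed a power of $\log h$. The theorem
thus covers all widths from a constant down to the spacing of the centres, up to
a polylogarithmic factor. Well below that spacing it is false.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A common way to approximate a nonlinear function is to cover its domain with
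overlapping regions and to fit a simple model on each. If the regions are
described by randomly drawn Gaussians, the fit is a linear problem. Constant
local models then give the Extreme Learning Machine (ELM) with Radial Basis
Function (RBF) nodes~\cite{huang}. Affine local models give the Shuffled Linear
Model (SLM) of Bliek~\cite{bliek}, which is also a Takagi-Sugeno fuzzy model
(TSM)~\cite{ts} with random rules.

The central claim of~\cite{bliek} is that one local linear model does the work of
$n+1$ hidden nodes. The argument given there concerns the interpolation of
finitely many samples, and says nothing about the error between them. The same
paper voices the concern that performance may depend on the random draw. Both
matters are cases of one question: when can one random network do everything
that another can?

Earlier work answers neighbouring questions. For interpolation of generic data,
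Madden and Thrampoulidis~\cite{mt} proved that linearised ridge networks attain
their parameter count. Ghorbani et al.~\cite{gmmm} showed that, as the dimension
tends to infinity, linear output weights on random ridge functions gain one
polynomial degree over constant ones. This is the closest comparison known to us,
and it resolves the size of a network up to small powers of the dimension.
Bach~\cite{bach} bounded the number of random features needed on the unit ball of
a kernel space, with logarithmic oversampling. Fabiani~\cite{fabiani} and Ming
and Yu~\cite{my1,my2} proved spectral convergence on smoothness classes,
in~\cite{my2} in several dimensions. For a fixed number of nodes whose widths
tend to infinity, the space is governed by polynomials~\cite{bu}. In a fixed
dimension, these results do not determine a constant factor such as $n+1$ for the
approximation of a given function.

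This paper shows that only the number of free parameters matters. Of two
independent networks with the same distribution of centres and widths, the one
with slightly more parameters contains the other, up to an error smaller than any
power of their size (Theorem~\ref{thm:main}). No smoothness of the target is
assumed. The result holds for a fixed distribution, as in~\cite{bliek}, and
equally for narrow Gaussians, where the models are truly local.

The difficulty is that overlapping Gaussians are almost linearly dependent. A
function of norm one can have enormous coefficients, so each Gaussian of one
network has to be approximated by the other network more accurately than by its
own neighbours. We do not compute either accuracy. We prove that each has a
deterministic threshold, common to all coefficients of a local model, and then
compare the thresholds by counting dimensions.

Several ideas are borrowed. Steps 2 and 3 of Lemma~\ref{lem:threshold} are a
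quantitative relative of the stationarity argument for secant varieties, due to
{\AA}dlandsvik, Nenashev, and Blomenhofer and Casarotti (see~\cite{bc}). The use
of a few auxiliary observations in Step 2 resembles a device of
Montanari~\cite{montanari}. Lemma~\ref{lem:regular}(a) is an analogue of Kane's
strong anticoncentration~\cite{kane}. The final count is modelled on the
comparison principles of Ramanathan and Steger~\cite{rs} and of Bedford and
Taylor~\cite{bt}.

Section~\ref{sec:summary} recalls the two models, and Section~\ref{sec:model}
defines the networks to be compared. Section~\ref{sec:main} contains the lemmas
and the main theorem. Its consequences are drawn in Section~\ref{sec:int}, and
Section~\ref{sec:concl} concludes.

\section{ELM and SLM summary}\label{sec:summary}

For random centres $a_i\in\R^n$ and random $b_i>0$, the two models are
\[
 ELM(x)=\sum_{i=1}^h\beta_ie^{-b_i|x-a_i|^2},\qquad
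 SLM(x)=\sum_{i=1}^h(\alpha_ix+\beta_i)e^{-b_i|x-a_i|^2}.
\]
Only the $\alpha_i$ and $\beta_i$ are trained. Output coordinates are fitted
separately, so it is enough to treat one. As in~\cite[Thm.~1]{bliek}, errors are
measured in $L^2(\R^n)$, whose norm is written $\|\cdot\|$.

A parameter count can be misleading even for interpolation. If all but $n-1$ of
the inputs lie on a line, the design matrix of the SLM has rank at most $2h+n-1$,
although the inputs may affinely span $\R^n$. Hence \cite[Lemma~3]{bliek} needs a
stronger hypothesis when $n\ge2$. No result of~\cite{bliek} is used below.

\section{Model considered}\label{sec:model}

Let $\Omega\subset\R^n$ be compact and convex with nonempty interior, and let
$I\subset(0,\infty)$ be a compact interval. Let $\mu$ be a probability
distribution on $\Theta=\Omega\times I$ whose density is positive and Lipschitz
on $\Theta$. The interval may be a single point. In that case $b$ is dropped from
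the parameters, and densities, cubes and balls refer to $a$ alone.

\begin{definition}
A \emph{network of degree $r$}, with $h$ local models and scale $\lambda\ge1$, is
the space of all functions
\[
 \sum_{i=1}^hp_i(x)\,e^{-\lambda b_i|x-a_i|^2},
\]
where the $(a_i,b_i)$ are drawn independently from $\mu$ and the $p_i$ range over
the polynomials of degree at most $r$. It has $d_rh$ free parameters, where
$d_r=\binom{n+r}{n}$.
\end{definition}

Degree $0$ gives the ELM and degree $1$ the SLM. The scale may depend on $h$.

\begin{definition}
The \emph{overlap} of the network is $\rho=h\lambda^{-n/2}$.
\end{definition}

Up to a constant, $\rho$ is the expected number of centres within one width of a
given point of $\Omega$.

\section{Approximation capabilities of SLM and ELM}\label{sec:main}

Two networks of degrees $r_1$ and $r_2$ will be compared.
Lemmas~\ref{lem:sprinkle} and~\ref{lem:det} are probabilistic,
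Lemmas~\ref{lem:psh}--\ref{lem:regular} are analytic, and Lemma~\ref{lem:sym}
describes the symmetries of Gaussians. They are combined in
Lemma~\ref{lem:threshold}, which leads to the main theorem.

\subsection{Conventions}

Put $r=\max(r_1,r_2,1)$ and $d=d_r$. Positive constants $c,C$ depend only on
$n,r,\mu$ and may change between occurrences. Throughout, $\ell$ is a number with
\begin{equation}\label{eq:standing}
 \ell\ge\max(C_0,\log h),\qquad \rho\ge\ell^{C_0}.
\end{equation}
The constant $C_0$ is chosen last. No other constant depends on it, and neither
does the exponent of any quantity called a power of $\ell$. Set
\[
 s=\ell^{-6},\qquad \kappa=\ell^{-5},\qquad \gamma=e^{-10\ell}.
\]

Rescale $x$ and the centres by $\sqrt{2\lambda}$, keeping the names $\Theta$ and
$\mu$. The density of $h\mu$ on $\Theta$ now lies between $c\rho$ and $C\rho$.
For $\theta=(a,b)$ let
\[
 g_\theta(x)=(b/\pi)^{n/4}e^{-b|x-a|^2/2},\qquad
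 V_R(\theta)=\{pg_\theta:\deg p\le R\}.
\]
We call $V_R(\theta)$ a \emph{block}. The translated and dilated Hermite
functions $e_\alpha(\theta)$, $|\alpha|\le R$, are an orthonormal basis of it.
The functions $(x-a)^\alpha g_\theta$ and $\partial_a^\alpha g_\theta$ give two
more bases, and for $R\ge1$ all changes of basis have norm at most $(CR)^{CR}$.
The vector $e_\alpha(\theta)$ is entire in $a$. It is holomorphic in $\theta$,
with norm at most $(CR)^{CR}$, on the polydisc of a fixed radius $c_0$ around any
point of $\R^n\times I$.

For a finite-dimensional subspace $U$, complexified when necessary, write
$|f|_U=\dist(f,U)$. Let $\sigma_R^-(\theta|U)$ and $\sigma_R^+(\theta|U)$ be the
minimum and maximum of $|f|_U$ over unit vectors $f\in V_R(\theta)$. The index is
omitted when $R=r$.

A \emph{Poisson network} of degree $R$ and intensity $\Lambda$ is the sum of the
blocks $V_R(\theta)$ over a Poisson process of intensity $\Lambda$. Until
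Section~\ref{sec:thm}, one of the degrees $r_1,r_2$ is fixed, and $S_t$ denotes
the Poisson network of that degree and intensity $t\mu$, where $ch\le t\le Ch$.
A network of larger intensity can be coupled to contain one of smaller intensity.
We use the Mecke formula and the formula for the derivative of an expectation
with respect to the intensity~\cite[Chs.~4, 19]{lp}.

\subsection{Necessary lemmas}

The first lemma says that a small increase in intensity outweighs the
fluctuations of any monotone quantity with small increments. Its proof follows
the usual route from a logarithmic Sobolev inequality to hypercontractivity;
compare~\cite{npy}.

\begin{lemma}\label{lem:sprinkle}
Let $Y$ be a bounded function of a finite point configuration, and suppose that
adding a point increases $Y$ by an amount in $[0,D]$. Let $\cP$ and $\cP^+$ be
Poisson processes of finite intensities $\Lambda$ and $e^\chi\Lambda$, where
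$\chi>0$. For $y>0$, both
\[
 \PP\big(Y(\cP)\ge\E Y(\cP^+)+y\big)\quad\text{and}\quad
 \PP\big(Y(\cP^+)\le\E Y(\cP)-y\big)
\]
are at most $e^{-\chi y/D}$.
\end{lemma}

\begin{proof}
Assume $D=1$. Fix an intensity $\Lambda'$, and let $F=e^{uY}$ and
$\varphi(u)=u^{-1}\log\E F$, where the expectation is taken at intensity
$\Lambda_u=e^{-u}\Lambda'$. By continuity, $\varphi(0)$ is the mean of $Y$ at
intensity $\Lambda'$. Write $\Delta_x$ for the change caused by adding $x$, and
$\Ent F=\E[F\log F]-\E F\log\E F$. Differentiation gives
\[
 u^2\,\E F\;\varphi'(u)=\Ent F-u\int\E[\Delta_xF]\,d\Lambda_u(x).
\]
Wu's inequality~\cite{wu} states that
$\Ent F\le\int\E[\Delta_xF\,\Delta_x\log F]\,d\Lambda_u(x)$. For either sign of
$u$ we have $\Delta_xF\,\Delta_x\log F\le u\Delta_xF$, so $\varphi$ is
nonincreasing. Use $\varphi(\chi)\le\varphi(0)$ with $\Lambda'=e^\chi\Lambda$, and
$\varphi(-\chi)\ge\varphi(0)$ with $\Lambda'=\Lambda$. Markov's inequality gives
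the two bounds.
\end{proof}

For a degree $R$ and a number $T\ge1$, put $q=d_R$ and $\tau=e^{-T}$. Let
$G(\theta|U)$ be the Gram matrix modulo $U$ of the $e_\alpha(\theta)$,
$|\alpha|\le R$, plus $\tau^2$ times the identity. Define
\[
 Z(\theta|U)=-\frac1{2T}\log\det G(\theta|U).
\]
This quantity increases with $U$ and, for real $\theta$, lies in $[-q/T,q]$.
The function $-Z$ is continuous and plurisubharmonic in $\theta$, because $\det G$
is the squared norm of an exterior product of holomorphic vectors.

\begin{lemma}\label{lem:det}
Let $\pi$ be a measure on the parameters with mass $0<j\le e^T$, and let
$\bar Z(U)$ be the $\pi$-average of $Z(\cdot|U)$. Let $X$ be the Poisson network
of degree $R$ and intensity $\pi$. There is a function $Y$ of subspaces such that
\[
 \bar Z(U)\le Y(U)\le\E\bar Z(U+X),
\]
and enlarging $U$ by one dimension increases $Y(U)$ by an amount in $[0,2/j]$.
\end{lemma}

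\begin{proof}
Let $\cQ$ be the process defining $X$. Let $H$ be the Gram matrix modulo $U$ of
the bases of all its blocks together, plus $\tau^2$ times the identity. Set
$Y(U)=-\E\log\det H/(2Tj)$.

By Fischer's inequality, $\det H\le\prod_{\theta\in\cQ}\det G(\theta|U)$. The same
inequality for $H^{-1}$ bounds $\det H$ below by the product of the determinants
of the Schur complements onto the single blocks. The Schur complement at $\theta$
is obtained by minimising the quadratic form of $H$ over the other coordinates.
It therefore dominates $G(\theta|U+X_\theta)$, where $X_\theta$ is the sum of the
other blocks. The Mecke formula now gives both inequalities.

One more dimension in $U$ subtracts from $H$ a positive semidefinite matrix of
rank at most one. The eigenvalues interlace and lie in $[\tau^2,|\cQ|+1]$. So
$\log\det H$ falls by at most $2T+\log(|\cQ|+1)$, whose mean is at most $4T$.
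\end{proof}

\begin{lemma}\label{lem:psh}
Let $u$ be plurisubharmonic in $k\le n+1$ variables, with $e^u$ continuous and
not identically zero.
\begin{enumerate}
\item[(a)] Let $B$ be a real cube of side $L$, and suppose $u\le0$ on the
concentric polydisc of radius $10L$. For $0<\delta\le1/2$, let $u^\delta(\theta)$
be the maximum of $u$ on the polydisc of radius $\delta L$ around $\theta$. Then
\[
 \avg_B|u|\le C\inf_B|u|,\qquad \avg_B(u^\delta-u)\le C\sqrt\delta\,\avg_B|u|.
\]
\item[(b)] Let $K$ be a real convex body. Suppose $0\le u\le1$ near the set of
points $\theta+\zeta(\theta'-\theta)$ with $\theta,\theta'\in K$ and complex
$|\zeta|\le1$. Then $\sup_Ku\le C(\avg_Ku)^c$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $k=1$ and $B=[-1/2,1/2]$ first, and fix $x_0\in B$. Apply the Riesz
representation in the disc of radius $5$. On $|z|<2$ it writes $-u$ as a
nonnegative harmonic function plus the Green potential of a measure on
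$|w|\le2$. Evaluation at $x_0$ bounds the mass of that measure by $C|u(x_0)|$.
Harnack's inequality gives the same bound for the harmonic part and its gradient
on $|z|\le1$. Both claims follow, because the Green function has bounded integral
over $B$ and $\int_B\log(1+\delta/|x-w|)\,dx\le C\sqrt\delta$.

For $k>1$, iterate the first inequality over the coordinates. For the second, let
$u_i$ be the maximum over perturbations of the first $i$ coordinates. It is
subharmonic in the next coordinate, and $|u_i|\le|u|$. So
$\avg_B(u_{i+1}-u_i)\le C\sqrt\delta\avg_B|u|$, and we sum over $i$.

(b) Suppose $\avg_Ku\le\delta^{4k+1}$ with $\delta$ small, and fix $\theta\in K$.
The function $v(\zeta)=\avg_{\theta'\in K}u(\theta+\zeta^2(\theta'-\theta))$ is
subharmonic on the unit disc and at most $1$. For real $\zeta$ it is the average
of $u$ over a subset of $K$ of relative volume $\zeta^{2k}$. Hence $v\le\delta$ on
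$[-1,1]\setminus[-\delta^2,\delta^2]$. In either half-disc, the semicircle and the
segment $[-\delta^2,\delta^2]$ have harmonic measure at most $C\delta$ as seen
from $|\zeta|=\delta$. So $v\le C\delta$ on that circle, and
$u(\theta)=v(0)\le C\delta$.
\end{proof}

\begin{lemma}\label{lem:markov}
\begin{enumerate}
\item[(a)] Let $K\subset\Theta$ be convex, have diameter at most $c_0/4$ and
contain a ball of radius $\delta\le1$. Let $T\ge2$, and suppose
$|g_{\theta'}|_U\le e^{-T}$ on a $c\delta T^{-2}$-net of $K$. Then
$\sigma_k^+(\theta|U)\le(T/\delta)^{Ck}e^{-T}$ for $\theta\in K$ and
$1\le k\le T$.
\item[(b)] For each $\theta\in\Theta$, we have
$\sigma^+(\theta|S_t)\le\exp(-\rho^c)$ with probability at least $1-\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) This is the standard norming set argument. Let $y\perp U$ be a unit vector.
The Taylor polynomial of $\theta'\mapsto\langle g_{\theta'},y\rangle$ at $\theta$,
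of degree $\lceil CT\rceil$, has error at most $e^{-T}$ on $K$. By Markov's
inequality for polynomials on convex bodies~\cite{wil}, each differentiation
multiplies its maximum on $K$ by at most $CT^2/\delta$. The polynomial is
therefore at most $4e^{-T}$ on all of $K$, and its derivatives of order at most
$k$ are at most $4(CT^2/\delta)^ke^{-T}$. Now use the basis
$\partial_a^\alpha g_\theta$ of $V_k(\theta)$.

(b) Let $K$ be the part of $\Theta$ within distance $c_0/8$ of $\theta$, and let
$T=\rho^{1/(4n+4)}$. The Poisson points form the required net except with
probability $C\sqrt\rho\exp(-c\sqrt\rho)\le\gamma$. Apply (a) with $k=r$.
\end{proof}

Let $\mathbf e$ be the first coordinate vector of $\R^n$.

\begin{lemma}\label{lem:line}
Let $J\ge1$, $0<\delta\le1/J$ and $f_j\in V_r(a+j\delta\mathbf e,b)$ for
$j=0,\ldots,J$. Then
$\max_j\|f_j\|\le e^{CJ^2}\delta^{-CJ}\|f_0+\cdots+f_J\|$.
\end{lemma}

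\begin{proof}
Take $a=0$. The Fourier transform of the sum is $e^{-|\xi|^2/2b}F(\xi)$, where
$F=\sum_jp_j(\xi)e^{-\mathrm ij\delta\xi_1}$ and $\deg p_j\le r$. Let $E$ be the
shift $\xi\mapsto\xi+\mathbf e$. The operator
$\prod_{k\ne j}(E-e^{-\mathrm ik\delta})^{r+1}$ annihilates every term of $F$ but
the $j$-th. On $p_j$, each of its factors acts as
$e^{-\mathrm ij\delta}E-e^{-\mathrm ik\delta}$. This has an inverse of norm at most
$C\delta^{-r-1}$, since $E-1$ is nilpotent on polynomials of degree at most $r$.
Take $L^2$ norms on the unit cube. Only values of $F$ with $|\xi|\le CJ$ occur,
and there the Gaussian factor is at least $e^{-CJ^2}$.
\end{proof}

For fixed $b$ and $U$, let $M(a):\mathbb C^d\to L^2/U$ send the coordinate vectors
to the $e_\alpha(a,b)$, $|\alpha|\le r$. Let $\delta_0=e^{-C_1\ell}$, where $C_1$
is a large constant.

\begin{definition}
The parameter $\theta=(a,b)$ is \emph{regular} for $U$ if
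$\sigma^-(\theta|U)\ge\exp(-1/\delta_0)$, and if each of the functions
$|g_{(z,b)}|_U$ and $\|\wedge^kM(z)\|$, $1\le k\le d$, is at most twice its value
at $a$ on the polydisc of radius $\delta_0$ around $a$. The norms of the exterior
powers are operator norms.
\end{definition}

Regularity is typical, and it turns one almost redundant function into many.

\begin{lemma}\label{lem:regular}
\begin{enumerate}
\item[(a)] Let $\dim U\le e^{2\ell}$ and $b\in I$. In each unit cube, the set of
$a$ for which $(a,b)$ is not regular has volume at most $\gamma^2$.
\item[(b)] Let $\theta$ be regular for $U$, with $\sigma^-(\theta|U)\le\tau$. For
$J\ge1$ and $R=\lceil CJ^2\rceil$, there is a $J$-dimensional subspace of
$V_R(\theta)$ on which $|f|_U\le\tau e^{CJ(J+\ell)}\|f\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $J=\lceil e^{2\ell}\rceil$ and take $J+1$ equally spaced centres along an
edge of the cube in direction $\mathbf e$. In each block choose a unit vector
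attaining $\sigma^-$. Some combination of these, with largest coefficient of
modulus $1$, is orthogonal to $U$. Its norm is at most $(J+1)\max\sigma^-$. By
Lemma~\ref{lem:line}, one of the centres has $\sigma^-\ge\exp(-Ce^{4\ell})$.

At this centre all the functions in the definition are at least
$\exp(-Ce^{4\ell})$, and on the polydisc of radius $10$ they are at most $C$.
Apply Lemma~\ref{lem:psh}(a) to their logarithms minus a constant, and then
Markov's inequality. Since $\sigma^-\ge\|\wedge^dM\|$ at real points, both
requirements hold outside volume $\gamma^2$ when $C_1$ is large.

(b) Let $y_1,\ldots,y_{d-1}$ be the leading left singular vectors of $M(a)$. Pair
them with the columns of $M(a+z\mathbf e)$ to get a $(d-1)\times d$ matrix. Let
$p(z)$ be the vector of its signed maximal minors, divided by
$\|\wedge^{d-1}M(a)\|$, and put
\[
 f(z)=\sum_\alpha p_\alpha(z)\,e_\alpha(a+z\mathbf e,b),\qquad |z|\le\delta_0.
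\]
Then $f$ is holomorphic, $\|f(0)\|=1$ and $\|f(z)\|\le C$. Pairing $f(z)$ with a
unit vector orthogonal to $U$ gives a $d\times d$ determinant, so
\[
 |f(z)|_U\le\|\wedge^dM(a+z\mathbf e)\|\,/\,\|\wedge^{d-1}M(a)\|\le2\tau.
\]
The Taylor polynomial $\tilde f$ of degree $R-r$ takes its values in
$V_R(\theta)$. For $|z|\le\delta_0^2$, Cauchy's estimates give
\[
 |\tilde f(z)|_U\le4\tau,\qquad\|f(z)-\tilde f(z)\|\le C\delta_0^{R-r},\qquad
 \|f(z)\|\ge1/2.
\]
Let $z_j=j\delta_0^2/J$. By Lemma~\ref{lem:line}, a combination of the $f(z_j)$
with largest coefficient of modulus $1$ has norm at least $e^{-CJ(J+\ell)}$. By
the choice of $R$, half of this bound holds for the $\tilde f(z_j)$. Their span
contains the required subspace.
\end{proof}

For $\theta\in\Theta$ let $O_\theta$ be the contraction of $L^2$ that multiplies
$e_\alpha(\theta)$ by $e^{-s|\alpha|}$. Let
\[
 D_{\theta,v}F(x)=F(x+v)\,g_\theta(x)/g_\theta(x+v),
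\]
so that $D_{\theta,v}(pg_\theta)=p(\cdot+v)g_\theta$. For a small constant $c_1$,
let
\[
 K_\theta=\{\theta+c_1s(\theta'-\theta):\theta'\in\Theta,\ |\theta'-\theta|\le1\}.
\]
This convex subset of $\Theta$ contains $\theta$ and a ball of radius $cs$, also
when $\theta$ is on the boundary.

\begin{lemma}\label{lem:sym}
\begin{enumerate}
\item[(a)] For $\theta'\in K_\theta$, let $L_{\theta'}$ be $O_\theta$ followed by
the unitary translation and dilation that takes $g_\theta$ to $g_{\theta'}$. There
is a coupling in which $L_{\theta'}S_t\subset S_{te^{Cs}}$.
\item[(b)] For $|v|\le e^{-3\ell}$ we have $\|O_\theta D_{\theta,v}\|\le s^{-C}$,
and there is a coupling in which $O_\theta D_{\theta,v}S_t\subset S_{te^{Cs}}$
except with probability $Ce^{-2\ell}$. This operator maps blocks to blocks of the
same degree. Within distance $c_0$ of $\theta$ in each coordinate, it moves
parameters by $O(s)$, with Jacobian $1+O(s)$.
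\end{enumerate}
\end{lemma}

\begin{proof}
Translate so that $\theta=(0,\beta)$. By Mehler's formula, the kernel of
$O_\theta$ is a constant, at most $s^{-C}$, times
\[
 \exp\Big(-\beta\,\frac{(|x|^2+|y|^2)\cosh s-2x\cdot y}{2\sinh s}\Big).
\]
A Gaussian integral shows that $O_\theta$ maps $g_{(a,b)}$ to a multiple of
$g_{(a^*,b^*)}$, where
\[
 a^*=\frac{b}{b\cosh s+\beta\sinh s}\,a,\qquad
 b^*-\beta=\frac{\beta e^{-s}}{\beta\cosh s+b\sinh s}\,(b-\beta).
\]
Differentiation in $a$ shows that it maps $V_R(a,b)$ onto $V_R(a^*,b^*)$. Both
fractions lie in $[1-Cs,1-cs]$.

If $c_1$ is small, $L_{\theta'}$ therefore acts on parameters as
$(a,b)\mapsto\theta'+(k_1a,k_2(b-\beta))$, where $k_1,k_2$ depend on $b$ and lie in
$[1-Cs,1-c_1s]$. By convexity this injective map sends $\Theta$ into itself. Its
Jacobian is $1+O(s)$, and in the original coordinates it moves points by $O(s)$.
Since the density is positive and Lipschitz, the image of $\mu$ is at most
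$e^{Cs}\mu$. This proves (a).

The kernel is at most $s^{-C}\exp(-cs(|x|^2+|y|^2))$, which gives the norm bound
in (b). The operator $D_{\theta,v}$ acts on parameters as
$(a,b)\mapsto(a+(\beta/b-1)v,b)$. This preserves volume and changes $t\mu$ by at
most $Ch|v|\le Ce^{-2\ell}$ in total variation. Combine this with (a) for
$\theta'=\theta$.
\end{proof}

\subsection{A common threshold for all coefficients of a local model}

Suppose that, even with very small probability, some function in a block is
approximated to accuracy $\tau$. The next lemma shows that a slightly larger
network almost always approximates the whole block to a better accuracy. Let
$\hat S_t=S_t+V_r(\theta'')$, with $\theta''$ drawn independently from $\mu$.

\begin{lemma}\label{lem:threshold}
Let $\theta\in\Theta$ and $0<\tau\le1$. Suppose that $\tau=1$ or
\begin{equation}\label{eq:rare}
 \PP\big(\theta\text{ is regular for }\hat S_t\text{ and }
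 \sigma^-(\theta|\hat S_t)\le\tau\big)\ge\gamma.
\end{equation}
Then $\PP\big(\sigma^+(\theta|S_{te^\kappa})\le\gamma\tau\big)\ge1-\gamma$.
\end{lemma}

\begin{proof}
Write $\tau=e^{-T}$ and $K=K_\theta$. If $T$ is at most a given power of $\ell$,
the claim follows from Lemma~\ref{lem:markov}(b) and \eqref{eq:standing}. So we may
assume that $T$ exceeds every power of $\ell$ that occurs below. Regularity in
\eqref{eq:rare} gives $T\le e^{C_1\ell}$. Let $\eta$ be a negative power of
$\ell$. Its exponent is fixed in Step 4 and depends only on the constants of
Lemma~\ref{lem:psh}(b). The intensity $t$ will be multiplied by $e^{Cs}$ a bounded
number of times, which is less than $e^\kappa$ in total.

\medskip\noindent\emph{Step 1: from a rare event to a likely one.}
Take $J=\lceil\ell^8\rceil$ and $R$ as in Lemma~\ref{lem:regular}(b). Let $Y(U)$
count the singular values of $V_R(\theta)\to L^2/U$ that are at most
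$\tau e^{CJ(J+\ell)}$. By interlacing, adding a block of degree at most $r$
increases $Y$ by an amount in $[0,d]$. So \eqref{eq:rare} gives
$\PP(Y(S_t)\ge J-d)\ge\gamma$. The first bound of Lemma~\ref{lem:sprinkle} yields
\[
 \E Y(S_{te^s})\ge J-d-10\ell d/s\ge J/2,
\]
and the second then yields $\PP(Y(S_{te^{2s}})=0)\le1/2$. The contraction
$L_{\theta'}$ maps $V_R(\theta)$ onto $V_R(\theta')$ and shrinks norms there by at
most $e^{sR}$. By Lemma~\ref{lem:sym}(a), with $t'=te^{Cs}$,
\begin{equation}\label{eq:likely}
 \PP\big(\sigma_R^-(\theta'|S_{t'})\le\tau^{1-\eta/4}\big)\ge1/2
 \qquad\text{for all }\theta'\in K.
\end{equation}

\medskip\noindent\emph{Step 2: the well approximated function can be fixed in
advance.}
Let $B\supset K$ be the cube of side $c_0/20$ centred at $\theta$. For $w\ge0$, let
$U_w$ be the sum of $S_{t'e^w}$ and an independent auxiliary Poisson network of
degree $R$ with constant density $\nu e^w$ on $B$. Here $\nu$ is a power of
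$\ell$ chosen below. Put $q=d_R$ and $\eta_1=\eta(R+1)^{-n}$. We claim that for all
$\theta'\in K$, outside a set of relative volume $\eta$, there is a deterministic
unit vector $f\in V_R(\theta')$ with
\begin{equation}\label{eq:fixed}
 \PP\big(|f|_{U_{2s}}\le\tau^{1-\eta}\big)\ge1-\eta_1.
\end{equation}

We first bound the fluctuation $F_w(\theta')=\E|Z_w-\E Z_w|$ of
$Z_w=Z(\theta'|U_w)$, defined with degree $R$. Cut $B$ into subcubes of relative
side $\delta$, and let $\bar Z_w$ be the average of $Z_w$ over the subcube
containing $\theta'$. On the polydisc of radius $c_0/2$ we have $|Z_w|\le q$,
because $T\ge CR\log R$. Lemma~\ref{lem:psh}(a), applied to $-Z_w-q$, gives
\[
 \avg_B|Z_w-\bar Z_w|\le Cq\sqrt\delta.
\]
Let $\chi>0$, and let $\pi$ have density $\chi\nu$ on one subcube, with mass $j$.
Take $Y$ from Lemma~\ref{lem:det}. Then $\bar Z_w\le Y(U_w)$ and
$\E Y(U_{w+\chi})\le\E\bar Z_{w+2\chi}$, and one more block of either kind
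increases $Y$ by at most $2q/j$. Integrating the first bound of
Lemma~\ref{lem:sprinkle} gives
\[
 \E|\bar Z_w-\E\bar Z_w|=2\,\E(\bar Z_w-\E\bar Z_w)_+
 \le2(\E\bar Z_{w+2\chi}-\E\bar Z_w)+\frac{4q}{j\chi}.
\]
The mean $\E\bar Z_w$ is monotone in $w$ and lies in $[-q,q]$. Hence
\begin{equation}\label{eq:fluct}
 \avg_{\theta'\in B}\avg_{w\in[0,2s]}F_w(\theta')
 \le Cq\Big(\sqrt\delta+\frac\chi s+\frac1{j\chi}\Big).
\end{equation}
Let $m=\lceil Cq^2/(s^2\eta^2\eta_1)\rceil$ with $C$ large. Choose $1/\delta$ and
$1/\chi$, and then $\nu$, to be large powers of $\ell$, with $1/\delta$ rounded to
an integer. By \eqref{eq:fluct} we can arrange that
$\avg_wF_w(\theta')\le m^{-2}$ outside a subset of $K$ of relative volume $\eta$.
Fix such a $\theta'$.

Put $w'=w+\log(m/(m-1))$ and $\Delta=Z_{w'}-Z_w\in[0,2q]$, in the monotone
coupling. The average of $\E\Delta$ over $w\in[0,s]$ is at most $4q/(sm)$. So for
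some $w\in[0,s]$,
\begin{equation}\label{eq:increment}
 \E\Delta^2\le(\E\Delta)^2+2q\big(F_w(\theta')+F_{w'}(\theta')\big)
 \le C\Big(\frac q{sm}\Big)^2.
\end{equation}

Give the positive definite matrices the metric
$\mathrm d(G,G')=\|\log(G^{-1/2}G'G^{-1/2})\|_F$. This space is
CAT(0)~\cite[Ch.~6]{bhatia}, so in every quadrilateral the squared diagonals sum
to at most the squared sides. Enflo's inequality~\cite{enflo} extends this to
cubes of any dimension. It implies the following for a function $G$ of $m$
independent variables: if $G'$ results from resampling all variables and
$G^{(i)}$ from resampling the $i$-th, then
$\E\,\mathrm d(G,G')^2\le\sum_i\E\,\mathrm d(G,G^{(i)})^2$.

Apply this to $G=G(\theta'|U_{w'})$. The network $U_{w'}$ is a sum of $m$
independent networks, any $m-1$ of which form a copy of $U_w$. For ordered
matrices $G_1\ge G_2$ we have $\mathrm d(G_1,G_2)\le\log\det G_1-\log\det G_2$.
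With the triangle inequality and \eqref{eq:increment},
\[
 \E\,\mathrm d(G,G')^2\le16mT^2\,\E\Delta^2\le\eta_1\eta^2T^2/2.
\]
Thus $\PP(\mathrm d(G,G')>\eta T)\le\eta_1/2$. By \eqref{eq:likely}, with
probability at least $1/2$ there is a unit vector $f$ with
$f^TG'f\le2\tau^{2-\eta/2}$. Fix such an outcome $G'$ for which the conditional
probability of $\mathrm d(G,G')>\eta T$ is at most $\eta_1$, and fix its vector
$f$. Outside that event $G\le e^{\eta T}G'$, so $f^TGf\le\tau^{2-2\eta}$. Since
$w'\le2s$, this proves \eqref{eq:fixed}.

\medskip\noindent\emph{Step 3: the fixed function can be replaced by the
Gaussian.}
Let $U=S_{t''}+X$, where $t''=t'e^{Cs}$ and $X$ is an independent Poisson network
of degree $R$ and density $2\nu$ on the cube $B$ doubled about its centre. Let
$\theta'=(a',b')$ and $f=pg_{\theta'}$ be as in \eqref{eq:fixed}. Apply
Lemma~\ref{lem:sym}(b) at $\theta'$ for each $v$ in the grid
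$e^{-4\ell}\{0,\ldots,R\}^n$. The couplings differ, but each gives a bound on the
probability of an event concerning $U$ alone. Hence, with probability at least
$1-2\eta$,
\[
 \big|O_{\theta'}\big(p(\cdot+v)g_{\theta'}\big)\big|_U\le s^{-C}\tau^{1-\eta}
 \qquad\text{for all these }v.
\]
By Lagrange interpolation in $v$, every derivative of $p$ is a combination of
these translates, with coefficients of total size at most $e^{CR\ell}$.

Let $\Gamma=e^{C'R\ell}$, where $C'$ is large. Choose $\alpha$ to maximise
$\Gamma^{|\alpha|}|\partial^\alpha p(a')|$, and set
$p_1=\partial^\alpha p/\partial^\alpha p(a')$. As $\|f\|=1$, the denominator has
modulus at least $\Gamma^{-R}e^{-CR\ell}$. Also $p_1(a')=1$, and all other
derivatives of $p_1$ at $a'$ are at most $1/\Gamma$. Therefore
\[
 |O_{\theta'}(p_1g_{\theta'})|_U\le e^{CR\ell}\Gamma^R\tau^{1-\eta},\qquad
 \|O_{\theta'}(p_1g_{\theta'})-g_{\theta'}\|\le e^{CR\ell}/\Gamma.
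\]
If $\theta'$ is regular for $U$, Cauchy's estimates give
$\sigma_R^+(\theta'|U)\le e^{CR\ell}|g_{\theta'}|_U$. The difference in the second
bound lies in $V_R(\theta')$, so its distance to $U$ is at most
$|g_{\theta'}|_U/2$. It follows that
$|g_{\theta'}|_U\le2e^{CR\ell}\Gamma^R\tau^{1-\eta}\le\tau^{1-2\eta}$.

Lemma~\ref{lem:regular}(a) and the Poisson tail bound for $\dim U$ show that
regularity fails with probability at most $\eta$ on average over $K$. We obtain
\begin{equation}\label{eq:most}
 \avg_{\theta'\in K}\PP\big(|g_{\theta'}|_U>\tau^{1-2\eta}\big)\le C\eta.
\end{equation}

\medskip\noindent\emph{Step 4: removing the auxiliary blocks and the
exceptions.}
Now define $Z$ with degree $0$, so that $-1/T\le Z\le1$. Apply
Lemma~\ref{lem:det} to the restriction $\pi$ of $s\ell^{-2}t\mu$ to $K$. Its mass
$j$ lies between $\rho\ell^{-C}$ and $e^T$. By \eqref{eq:most},
$\E Y(U)\ge1-C\eta$. Removing $X$ lowers this mean by at most
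$2\E\dim X/j\le Cq\nu/j$, which is less than $\eta$ by \eqref{eq:standing}. The
second bound of Lemma~\ref{lem:sprinkle} now gives $Y(S_{t''e^s})\ge1-C\eta$,
except with probability $\exp(-cs\eta j)\le\gamma/2$.

Suppose this holds, and add a Poisson sample of intensity $\pi$. By
Lemma~\ref{lem:det} and Markov's inequality for $1-\bar Z$, the result has
$\bar Z\ge1-C\eta$ with probability at least $1/2$. Add $\lceil\ell^2\rceil$
independent samples of this kind. We get a network $S=S_{te^{Cs}}$ such that
$\bar Z(S)\ge1-C\eta$ with probability at least $1-\gamma$.

On this event apply Lemma~\ref{lem:psh}(b) to $(1-Z(\cdot|S))/2$, noting that
$\pi$ is comparable to a multiple of Lebesgue measure on $K$. It gives
$Z\ge1-C\eta^c$ on all of $K$. Choose $\eta$ so that $C\eta^c\le s^2$. Then
$|g_{\theta'}|_S\le\tau^{1-s^2}$ on $K$. Since $T\le e^{C_1\ell}$,
Lemma~\ref{lem:markov}(a) gives
\begin{equation}\label{eq:alljets}
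 \sigma_k^+(\theta|S)\le e^{Ck\ell}\tau^{1-s^2},\qquad 1\le k\le T/2.
\end{equation}

\medskip\noindent\emph{Step 5: recovering the loss.}
Let $k=\lceil T/\ell^2\rceil$, so that $\sigma_k^+(\theta|S)\le\tau^{1/2}$. Write
a unit vector of $V_r(\theta)$ as $O_\theta f$, with $f\in V_r(\theta)$ and
$\|f\|\le2$. Let $y$ be the component of $f$ orthogonal to $S$. By
\eqref{eq:alljets}, $\|y\|\le e^{C\ell}\tau^{1-s^2}$. Since $y\perp S$, its
projection onto $V_k(\theta)$ has norm at most $\tau^{1/2}\|y\|$. The operator
$O_\theta$ contracts the rest of $y$ by at least $e^{-sk}$. Hence
\[
 |O_\theta f|_{O_\theta S}\le(\tau^{1/2}+e^{-sk})\|y\|
 \le2\tau\exp\big(C\ell+\ell^{-12}T-\ell^{-8}T\big)\le\gamma\tau.
\]
By Lemma~\ref{lem:sym}(a), $O_\theta S$ can be coupled to lie in $S_{te^\kappa}$.
\end{proof}

\subsection{Comparison of two networks}\label{sec:thm}

\begin{thm}\label{thm:main}
For all $n\ge1$, $r_1,r_2\ge0$ and $\mu$ as in Section~\ref{sec:model}, there is a
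constant $C_0$ with the following property. Let $S^1,S^2$ be independent networks
of degrees $r_1,r_2$, with $h_1,h_2$ local models and the same scale
$\lambda\ge1$. Let $\ell\ge\max(C_0,\log h_1)$, and suppose that
\[
 h_1\lambda^{-n/2}\ge\ell^{C_0},\qquad d_{r_2}h_2\ge(1+1/\ell)\,d_{r_1}h_1.
\]
Then, with probability at least $1-e^{-\ell}$,
\[
 \dist(F,S^2)\le e^{-\ell}\|F\|\qquad\text{for all }F\in S^1,
\]
and consequently $\dist(f,S^2)\le\dist(f,S^1)+e^{-\ell}\|f\|$ for all
$f\in L^2(\R^n)$.
\end{thm}

\begin{proof}
Put $h=h_1$. By discarding models we may assume that $h_2$ is as small as
allowed. Write $S_t^k$ for the Poisson network of degree $r_k$, $k=1,2$. Let
$\tau_k(t,\theta)>0$ be the smallest $\tau\le1$ for which \eqref{eq:rare} holds
for this network, or $1$ if there is none. For $\theta$ drawn independently from
$\mu$, Lemmas~\ref{lem:regular}(a) and~\ref{lem:threshold} show that each of
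\begin{equation}\label{eq:two}
 \sigma^-(\theta|\hat S_t^k)\ge\tau_k(t,\theta),\qquad
 \sigma^+(\theta|S^k_t)\le\gamma\,\tau_k(te^{-\kappa},\theta)
\end{equation}
fails with probability at most $2\gamma$. The aim is to show that the
deterministic set
\[
 A(t,t')=\{\theta\in\Theta:\tau_2(t',\theta)>\tau_1(t,\theta)\}
\]
is negligible when the second network has more parameters.

\medskip\noindent\emph{A dimension count.}
Let $\cP_1,\cP_2$ be independent Poisson processes of intensities $t\mu$ and
$t'\mu$, with networks $W^1,W^2$ of degrees $r_1,r_2$. A subscript $-i$ means that
the block at the point $i$ is omitted. By \eqref{eq:two} and the Mecke formula,
the following hold outside an event of probability $Ch^2\gamma\le Ce^{-8\ell}$.
Both processes have at most $e^{2\ell}$ points, and for all $i\in\cP_1$ and
$j\in\cP_2$,
\begin{align}
 \sigma^-(i\,|\,W^1_{-i}+V_r(j))&\ge\tau_1(t,i),&
 \sigma^+(i\,|\,W^2_{-j})&\le\gamma\tau_2(t'e^{-\kappa},i),\label{eq:i}\\
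 \sigma^-(j\,|\,W^2_{-j})&\ge\tau_2(t',j),&
 \sigma^+(j\,|\,W^1)&\le\gamma\tau_1(te^{-\kappa},j).\label{eq:j}
\end{align}
Put $\cI=\cP_1\cap A(t,t'e^{-\kappa})$ and $\cJ=\cP_2\cap A(te^{-\kappa},t')$. We
claim that then
\begin{equation}\label{eq:count}
 d_{r_2}|\cJ|\le d_{r_1}|\cI|.
\end{equation}

Suppose not. By \eqref{eq:i}, $W^1$ is the direct sum of its blocks. Let $\Pi$ be
the orthogonal projection onto $W^1$. Counting dimensions, there are
$f_j\in V_{r_2}(j)$, $j\in\cJ$, not all zero, such that $F=\sum_jf_j$ satisfies
\[
 \Pi F=\sum_{i\in\cP_1\setminus\cI}y_i,\qquad y_i\in V_{r_1}(i).
\]
Normalise so that $\max_j\tau_2(t',j)\|f_j\|=1$, with the maximum attained at
$j_0$. By \eqref{eq:j} and the definition of $\cJ$, we have
$\|f_j-\Pi f_j\|\le\gamma$. So the component of $\Pi f_j$ in the block at $i$ is
within $\gamma$ of $W^1_{-i}+V_r(j)$. By \eqref{eq:i} its norm is at most
$\gamma/\tau_1(t,i)$, and hence $\|y_i\|\le|\cJ|\gamma/\tau_1(t,i)$. For
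$i\notin\cI$, the second part of \eqref{eq:i} now gives
$\dist(y_i,W^2_{-j_0})\le|\cJ|\gamma^2$. With the first part of \eqref{eq:j},
\[
 1\le\dist(f_{j_0},W^2_{-j_0})=\dist(F,W^2_{-j_0})
 \le|\cJ|\gamma+|\cP_1||\cJ|\gamma^2<1.
\]
This contradiction proves \eqref{eq:count}. Take expectations, using the
Cauchy-Schwarz inequality on the exceptional event:
\begin{equation}\label{eq:contract}
 \mu\big(A(te^{-\kappa},t')\big)\le
 \frac{d_{r_1}t}{d_{r_2}t'}\,\mu\big(A(t,t'e^{-\kappa})\big)+Ce^{-4\ell}.
\end{equation}

\medskip\noindent\emph{Iteration.}
Put $t_1=h_1e^{1/(10\ell)}$ and $t_2=h_2e^{-1/(10\ell)-\kappa}$, and let
$\mu_k=\mu(A(t_1e^{k\kappa},t_2e^{-k\kappa}))$. Since $\kappa=\ell^{-5}$, the
assumption on the parameter counts and \eqref{eq:contract} give
\[
 \mu_k\le e^{-1/(4\ell)}\mu_{k+1}+Ce^{-4\ell},\qquad 0\le k\le\ell^3.
\]
As all $\mu_k\le1$, it follows that $\mu_0\le C\ell e^{-4\ell}$.

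\medskip\noindent\emph{Conclusion.}
Take $W^1=S^1_{t_1}$ and $W^2=S^2_{t_2e^\kappa}$, independent of each other. They
can be coupled with the given networks so that $S^1\subset W^1$ and
$W^2\subset S^2$, except with probability $2\exp(-ch/\ell^2)$. By \eqref{eq:two}
and the bound on $\mu_0$, outside a further event of probability $e^{-2\ell}$, the
network $W^1$ has at most $e^{2\ell}$ points, and each of them satisfies
\[
 \sigma^+(i|W^2)\le\gamma\tau_2(t_2,i)\le\gamma\tau_1(t_1,i)
 \le\gamma\,\sigma^-(i|W^1_{-i}).
\]
If $F=\sum_if_i\in W^1$ with $f_i\in V_{r_1}(i)$, then
$\sigma^-(i|W^1_{-i})\|f_i\|\le\|F\|$. Thus $\dist(f_i,W^2)\le\gamma\|F\|$, and
$\dist(F,W^2)\le e^{-8\ell}\|F\|$. This proves the first assertion. For the
second, apply the first to the orthogonal projection of $f$ onto $S^1$.
\end{proof}

Neither hypothesis can be relaxed by much. If $d_{r_2}h_2<d_{r_1}h_1$, then almost
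surely $\dim S^2<\dim S^1$, so some nonzero function in $S^1$ is orthogonal to
$S^2$. As for the overlap, Young's inequality gives
$\E\langle f,g_\theta\rangle^2\le C\lambda^{-n/2}\|f\|^2$ when $\theta$ has law
$\mu$. The projection of $g_\theta$ onto an independent space of dimension $O(h)$
therefore has mean square norm $O(\rho)$. When $\rho\to0$, a typical Gaussian of
one network is almost orthogonal to the whole of the other.

\section{Interpretation of the result}\label{sec:int}

In this section $h$ is large and $\rho=h\lambda^{-n/2}\ge(\log h)^{2C_0}$. Put
$\ell=\rho^{1/C_0}$, so that $e^{-\ell}$ is smaller than any fixed power of $1/h$.
For a fixed distribution, $\lambda=1$ and $\ell$ is a positive power of $h$.

\subsection{ELM interpretation}

Two applications of Theorem~\ref{thm:main}, with degrees $(0,1)$ and $(1,0)$, give
the exchange rate claimed in~\cite{bliek}.

\begin{cor}\label{cor:elm}
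Let $S$ be a SLM with $h$ local models. Let $E^-$ and $E^+$ be ELMs independent of
$S$, with $\lfloor(n+1)h/(1+1/\ell)\rfloor$ and $\lceil(1+1/\ell)(n+1)h\rceil$
nodes. With probability at least $1-2e^{-\ell}$, every $f\in L^2(\R^n)$ satisfies
\[
 \dist(f,E^+)-e^{-\ell}\|f\|\le\dist(f,S)\le\dist(f,E^-)+e^{-\ell}\|f\|.
\]
\end{cor}

Upper and lower error bounds for either model thus transfer to the other, for
single targets as well as for classes.

\subsection{RBF interpretation}

With $r_1=r_2$, the theorem compares two draws of the same network. A union bound
shows that searching among many draws gains almost nothing.

\begin{cor}
Draw at most $e^{\ell/2}$ networks with $h$ local models, and one independent
network of the same degree with $\lceil(1+1/\ell)h\rceil$ local models. With
probability at least $1-e^{-\ell/2}$, for every $f\in L^2(\R^n)$ the error of the
last network exceeds the smallest error of the others by at most
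$e^{-\ell}\|f\|$.
\end{cor}

This answers the concern in~\cite{bliek} about using fewer random models. At the
same number of free parameters, a SLM has this property just as an ELM does.

\subsection{TSM interpretation}

A network of degree $r$ is an unnormalised TSM with product inference, Gaussian
membership functions of one width per rule, and polynomial consequents of degree
$r$~\cite{hunt,bliek}. By Theorem~\ref{thm:main}, one random rule of order $r$ is
worth $\binom{n+r}{n}$ random rules of order zero, for every target. The order can
therefore be chosen on grounds of cost or readability.

\subsection{Interpretation in system identification}

Let all widths be equal and let $\xi$ be white noise. Then
$u(a)=\langle\xi,g_{(a,b)}\rangle$ is a stationary Gaussian process with Gaussian
covariance, a common model for an unknown system. Linear combinations of its
values at the centres correspond isometrically to the functions of an ELM.
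Combinations of its values and gradients correspond to those of a SLM.

By Theorem~\ref{thm:main}, linearisations at $h$ random operating points and
values at $(n+1)h$ random points are thus interchangeable. After either experiment
is enlarged by a fraction $1/\ell$, it predicts every unit-variance linear
statistic of the other with root mean square error at most $e^{-\ell}$, with
probability at least $1-e^{-\ell}$ over the points.

\section{Conclusions}\label{sec:concl}

For a given regular distribution of centres and widths, the functions that a
random Gaussian network can represent are asymptotically determined by its number
of free parameters. The degree of the local models and the particular draw are
both outweighed by a vanishing fraction of additional models. This holds as soon
as the overlap exceeds a power of the logarithm of the size, and fails when the
overlap tends to zero.

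The theorem concerns best approximation in $L^2(\R^n)$, in a fixed dimension and
in exact arithmetic. It does not address training from finitely many samples.
The parameters must lie in a compact range, so the normal centres and arbitrarily
wide Gaussians in the experiment of~\cite{bliek} are covered only after
truncation. The exponent $C_0$ given by the proof is large. Its best value, and a
version for sigmoidal nodes, are left open.

\end{document}
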